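# Optimal lockdown of delayed epidemics under a small hospital capacity: a sharp threshold for filling the box

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimise the time integral of the lockdown intensity, over an infinite horizon, for an SIR epidemic with finitely many discrete incubation delays and a cap on hospital occupancy. The outbreak starts in its exponential phase, and complete lockdown is allowed. Without delays, and with a cap on prevalence, the optimal policy is known to *fill the box*: it waits until the cap is reached and stays there until herd immunity. We prove that this remains the unique global optimum for one delay of any length and any prevalence cap below an explicit bound. For any number of delays, we determine the leading term of the optimal cost as the capacity tends to zero. If all delays are positive, filling the box is asymptotically optimal if and only if the mean hospital stay does not exceed the mean infectious period. Otherwise, recurrent lockdowns save a fixed fraction of the cost. We compute this fraction in the limit of long stays, where it can be arbitrarily close to one.

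## I. Introduction

Optimal control problems (OCPs) for epidemics with incubation delays are infinite-dimensional and non-convex. They are usually solved numerically, by discretisation [2] or by sweeps based on the Pontryagin principle. Katz, Calà Campana and Giordano [1] extend the Sakawa–Shindo algorithm to several state delays, prove first-order optimality guarantees, and use it to design interventions. Such guarantees leave open which intervention is globally optimal, and whether delays change its form.

Without delays, global solutions are known. Miclo, Spiro and Weibull [3] prove that *filling the box* minimises a linear lockdown cost for the SIR model under a prevalence cap. Related planar problems are solved in [4], [5], and models with latency and intensive care are treated numerically in [6]. The continuity results for extremals in [7] concern small changes of the delays, without state constraints. Timing periodic lockdowns against the latent period was proposed in [8], and resonance between a delay and periodic forcing is analysed in [9]. To the best of our knowledge, it was not known whether filling the box remains optimal under delays.

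Here, we combine the delayed contagion term of [1] with the linear cost of [3] and a hospital compartment (Section II). The outbreak starts in its exponential phase, infectiousness ends at rate $\gamma$, and patients are discharged at rate $\delta$. After evaluating the box-filling policy (Section III), we prove the following (Section IV).

- For one delay and a prevalence cap below an explicit bound, filling the box is the unique global optimum (Theorem 1).
- For any delays, the leading term of the optimal cost at small capacity is given by a family of periodic problems (Theorem 2).
- For positive delays, filling the box is asymptotically optimal at small capacity exactly when $\delta\ge\gamma$. Without delay, it is asymptotically optimal for every $\delta$ (Theorem 3).

Section V evaluates the results for the parameters of [1].

**Notation.** We write $a_+=\max\{a,0\}$ and $E_\alpha(s)=\alpha e^{-\alpha s}\mathbf 1_{s\ge0}$. Convolution on $\mathbb R$ is denoted by $*$, and $\langle p\rangle$ is the mean of a periodic function $p$. Positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$, are independent of the control and of the capacity parameter $\varepsilon$.

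## II. Capacity-Constrained Control with Delays

Let $0\le h_1<\dots<h_k=:h$, and let the weights $w_i>0$ sum to one. For a measurable lockdown intensity $u:[0,\infty)\to[0,1]$, consider

$$
\dot S=-\beta(1-u)S\sum_{i=1}^k w_iI(t-h_i),\qquad \dot I=-\dot S-\gamma I,\qquad \dot Q=-\pi\dot S-\delta Q, \tag{1}
$$

where $\beta,\gamma,\delta>0$ and $\pi\in(0,1]$ is the fraction of cases admitted to hospital. We require $Q\le Q_{\max}$.

**Remark 1.** The sum in (1) is the infectious prevalence when the latent period equals $h_i$ with probability $w_i$. A fixed lag between infection and admission only translates $Q$ in time. A prevalence cap $I\le I_{\max}$ is the case $\delta=\gamma$, $\pi=1$.

Let $j_{\rm cap}=\delta Q_{\max}/\pi$ be the largest constant incidence that the hospital can sustain. Set

$$
j=-\frac{\dot S}{j_{\rm cap}},\qquad x=\frac{\gamma I}{j_{\rm cap}},\qquad q=\frac{Q}{Q_{\max}},\qquad R=\frac{\beta S}{\gamma},\qquad \varepsilon=\frac{\beta j_{\rm cap}}{\gamma}.
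$$

With $\Lambda(t)=\sum_iw_ix(t-h_i)$, system (1) becomes

$$
j=(1-u)R\Lambda,\qquad \dot x=\gamma(j-x),\qquad \dot q=\delta(j-q),\qquad \dot R=-\varepsilon j. \tag{2}
$$

For $\rho\ge1$, the growth rate $r(\rho)\ge0$ is the unique nonnegative root of

$$
r+\gamma=\gamma\rho\sum_iw_ie^{-rh_i}. \tag{3}
$$

The following assumption holds throughout.

**Assumption 1.** We have $R(0)=R_0>1$. With $r_0=r(R_0)$, the history is generated by the incidence $j(t)=j_0e^{r_0t}$, $t<0$, through $x=E_\gamma*j$ and $q=E_\delta*j$. Moreover $0<j_0<1+r_0/\delta$, so that $q(0)<1$.

Every control yields a unique global solution, with $0<R\le R_0$ and $x>0$. On all of $\mathbb R$,

$$
x=E_\gamma*j,\qquad q=E_\delta*j,\qquad \Lambda=K*j,\qquad K:=\sum_iw_iE_\gamma(\cdot-h_i).
$$

A control is *feasible* if $q\le1$ at all times. Our OCP is

$$
V(\varepsilon)=\inf\Big\{J(u):=\int_0^\infty u\,dt\ :\ u\text{ feasible}\Big\}. \tag{4}
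$$

Limits as $\varepsilon\to0$ are taken with all other data of (2) and Assumption 1 fixed. We write

$$
\Phi=R_0-1-\log R_0=\int_1^{R_0}(1-1/\rho)\,d\rho .
$$

We first bound how fast a lockdown can shrink the epidemic. For $\rho\ge1$ and $r=r(\rho)$, we use the classical reproductive value

$$
W_\rho(t)=\frac{x(t)}\gamma+\rho\sum_iw_i\int_{t-h_i}^te^{r(t-s-h_i)}x(s)\,ds .
$$

**Proposition 1.** Let $j\ge0$ be measurable and bounded on every half-line $(-\infty,t]$, with $x=E_\gamma*j>0$ and $\Lambda=K*j$. Then

$$
\dot W_\rho=rW_\rho+j-\rho\Lambda,\qquad \rho\Lambda\le(r+\gamma)W_\rho,\qquad x/\gamma\le W_\rho\le Cx .
$$

Consequently, wherever $j\ge(1-u)\rho\Lambda$ with $u\ge0$,

$$
\frac{d}{dt}\log W_\rho\ge r-(r+\gamma)u. \tag{5}
$$

*Proof.* The identity follows by differentiation and (3). The function $e^{\gamma t}x(t)$ is nondecreasing, which gives $W_\rho\le Cx$. By (3), $1/\gamma=\rho\sum_iw_ie^{-rh_i}/(r+\gamma)$, so the same monotonicity gives

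$$
W_\rho(t)\ge\rho\sum_iw_ix(t-h_i)\Big(\frac{e^{-(r+\gamma)h_i}}{r+\gamma}+\int_0^{h_i}e^{-(r+\gamma)s}ds\Big)=\frac{\rho\Lambda(t)}{r+\gamma}.
$$

Finally, $\dot W_\rho\ge rW_\rho-u\rho\Lambda$ implies (5). ∎

The next result is a delayed version of the first integral of the SIR model, which also underlies delay-free analyses such as [3], [10].

**Proposition 2.** For a feasible control, $x\le\max\{1,\gamma/\delta\}$, $cx\le\Lambda\le Cx$ and $j\le C$. If also $J(u)<\infty$, there is a first time $\tau$ with $R(\tau)=1$, and

$$
J(u)\ \ge\ \int_0^\tau u\,dt=\frac\Phi\varepsilon+W_1(0)-W_1(\tau)+\int_0^\tau u(1-\Lambda)\,dt. \tag{6}
$$

*Proof.* If $\delta\ge\gamma$, then $E_\gamma=\frac\gamma\delta E_\delta+(1-\frac\gamma\delta)E_\gamma*E_\delta$, so $q\le1$ gives $x\le1$. If $\delta<\gamma$, then $E_\gamma\le\frac\gamma\delta E_\delta$, so $x\le\gamma/\delta$.

Next, $\Lambda\le e^{\gamma h}x$ and $j\le R_0\Lambda$ on $\mathbb R$. Hence $\dot W_1\le\gamma R_0W_1$. Since $W_1$ is comparable to $x$, this gives $x(t)\le Cx(t-h_i)$, and thus $\Lambda\ge cx$.

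Suppose $R>1$ forever. By (5), $W_1\ge W_1(0)e^{-\gamma J(u)}$. But $\int_0^\infty j\le R_0/\varepsilon$ forces $x\to0$, and hence $W_1\to0$. This contradiction shows that $\tau$ exists. Integrating

$$
\frac d{dt}\Big(\frac{R-1-\log R}{\varepsilon}+W_1\Big)=\frac jR-\Lambda=-u\Lambda
$$

over $[0,\tau]$ proves (6). ∎

By (6), a unit of lockdown is worth more when the infectious load $\Lambda$ is high. The cap forces $\Lambda\le1$ if $\delta\ge\gamma$, but not otherwise.

## III. The Box-Filling Policy

The policy $\bar u$ has two phases.

**Wait:** set $\bar u=0$ until the first time $t_1$ at which $q=1$.

**Hold and release:** for $t\ge t_1$, set $\bar u=(1-1/(R\Lambda))_+$, so that $j=\min\{1,R\Lambda\}$.

This policy is feasible, since $\dot q\le\delta(1-q)$ after $t_1$. To leading order, its cost at given $\varepsilon$ depends neither on the delays nor on $\delta$.

**Proposition 3.** For small $\varepsilon$, we have $t_1=O(1)$ and $R(t_1)=R_0-O(\varepsilon)$. Along $\bar u$, $R\Lambda>1$ on $[t_1,t_1+c/\varepsilon]$. Moreover,

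$$
J(\bar u)=\Phi/\varepsilon+O(1).
$$

*Proof.* For $\varepsilon=0$, the uncontrolled incidence is $j_0e^{r_0t}$ and $q$ crosses $1$ transversally. The claims on $t_1$ and $R(t_1)$ follow by continuous dependence.

Let $j^1$ equal the uncontrolled incidence before $t_1$ and $1$ afterwards, and put $\Lambda^1=K*j^1$. Then $|\Lambda^1(t)-1|\le Ce^{-\gamma(t-t_1)}$ for $t\ge t_1$.

For $\varepsilon=0$ and $s<t_1$, we have $j^1(s)=(1+r_0/\delta)e^{r_0(s-t_1)}$. Thus $j^1(s)>e^{r_0(s-t)}$ whenever $s<t$ and $t\ge t_1$, and (3) gives $R_0\Lambda^1(t)>1$. As $\Lambda^1\to1$, we get $\inf_{t\ge t_1}R_0\Lambda^1>1$. This persists, uniformly, for small $\varepsilon$. Since $\dot R=-\varepsilon$ while $j=1$, the first time $t_2>t_1$ with $R\Lambda=1$ satisfies $t_2-t_1>c/\varepsilon$. Hence $R(t_2)=1+O(e^{-c/\varepsilon})$, and

$$
\int_{t_1}^{t_2}\bar u\,dt=\int_{t_1}^{t_2}(1-1/R)\,dt+O(1)=\Phi/\varepsilon+O(1).
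$$

After $t_2$ we have $\Lambda\le\Lambda^1$, so $\bar u=O(e^{-c/\varepsilon})$. Also, $\bar u>0$ only when $j=1$, which happens on a set of measure at most $R_0/\varepsilon$. The remaining cost therefore tends to zero. ∎

## IV. Optimality Guarantees

### A. The exact optimum under a prevalence cap

We first extend the theorem of [3] to an incubation delay of any length.

**Theorem 1.** Let $k=1$, $h>0$ and $\delta=\gamma$. Under Assumption 1, suppose that

$$
\varepsilon\le\frac{r_0^2\,e^{-(\gamma+r_0)h}}{12(\gamma+r_0)}. \tag{7}
$$

Then $\bar u$ is the unique solution of (4), up to null sets. It keeps $x=1$ from $t_1$ to $\bar\tau=t_1+(R(t_1)-1)/\varepsilon$, and it vanishes outside $[t_1,\bar\tau]$.

*Proof.* Write $r=r_0$. Note that $q=x$ and $\varepsilon\le r/12$. Bars denote the trajectory of $\bar u$. The difficulty is that $\bar u$ acts on $[t_1,t_1+h]$, where $\bar\Lambda<1$, so the last integral in (6) is positive. We show that no feasible control makes it smaller, by a verification argument in the spirit of Krotov [11].

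*Step 1: the reference trajectory.* Let $g=\dot{\bar x}/\bar x$. Then $g=r$ for $t\le0$. On $[0,t_1)$ we have $g+\gamma=\gamma\bar R\bar\Lambda/\bar x>0$, so $g$ is continuous at $0$ and

$$
\dot g=(g+\gamma)\big(g(t-h)-g(t)-\varepsilon\bar\Lambda\big).
$$

Put $m(t)=r-\varepsilon(r+\gamma)\int_0^{t_+}\bar\Lambda$, a nonincreasing function. We claim $m\le g\le r$, by induction over intervals of length $h$. Indeed, $g(t-h)\le r$ gives $\dot g\le(g+\gamma)(r-g)$. Then $g(t-h)\ge m(t)$ gives $\dot g-\dot m\ge-(g+\gamma)(g-m)$.

As long as $g\ge r/2$, we have $\int_0^t\bar\Lambda\le2\bar\Lambda(t)/r$, so (7) yields

$$
0\le r-g(s)\le\frac r6\bar\Lambda(t)\le\frac r6\qquad(s\le t). \tag{8}
$$

By continuation, (8) holds for all $t<t_1$, and so $t_1<\infty$. Since $\bar\Lambda\le\bar x$,

$$
\gamma(\bar R-1)\ge 5r/6\qquad\text{on }[0,t_1]. \tag{9}
$$

With (7), this gives $\bar\tau-t_1\ge10e^{rh}/r>10h$.

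At $t_1$ we have $\bar R\bar\Lambda=1+g(t_1^-)/\gamma>1$. On $[t_1,t_1+h]$, this product has logarithmic derivative $g(t-h)-\varepsilon/\bar R>0$. After that, $\bar\Lambda=1$ until $\bar R$ reaches $1$. Thus $\bar j=\bar x=1$ on $[t_1,\bar\tau]$, and $\bar u=0$ afterwards.

*Step 2: no feasible trajectory overtakes $\bar x$ before $\bar\tau$.* Let $u$ be feasible with finite cost. Put $y=\bar x-x$ and $F(t)=\int_{-\infty}^ty$. Then

$$
\bar j-j=y+\dot y/\gamma,\qquad R-\bar R=\varepsilon(y/\gamma+F). \tag{10}
$$

On $[0,t_1]$, it follows that

$$
\dot y=\gamma\bar R\,y(t-h)-\gamma y-\varepsilon\Lambda(y+\gamma F)+\gamma uR\Lambda,\qquad \dot F=y .
$$

Regard this as a linear delay system with a given coefficient $\Lambda\in[0,1]$, nonnegative forcing and zero history. By variation of constants [12, Ch. 6], $y\ge0$ follows if the impulse responses are positive.

So, for the next two paragraphs, let $(y,F)$ solve the unforced system on $[s,t_1]$, with zero history before $s$, $y(s)=1$ and $F(s)=0$. We claim that

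$$
y>0,\qquad \varepsilon(y+\gamma F)<ry/2 .
$$

This holds at $s$. Suppose it holds on $[s,t)$. Put $b_1=\gamma+5r/6$ and $b_2=\gamma+r/2$. By (9), $\dot y\ge b_1y(\cdot-h)-b_2y$ on that interval. Hence $e^{b_2\cdot}y$ is nondecreasing, which gives $y(t)>0$ and $F(t)-F(t-h)\le y(t)(e^{b_2h}-1)/b_2$. Integrating the differential inequality also gives $y(t)\ge b_1F(t-h)-b_2F(t)$. Together,

$$
(b_1-b_2)F(t)\le\frac{b_1}{b_2}e^{b_2h}y(t).
$$

Since $b_1-b_2=r/3$, (7) implies

$$
\varepsilon(y+\gamma F)(t)\le\frac{4\varepsilon(\gamma+r)e^{(\gamma+r)h}}{r}\,y(t)\le\frac r3y(t).
$$

The claim therefore extends up to $t_1$.

We return to $y=\bar x-x$. We have shown $y\ge0$ up to $t_1$. On $[t_1,\bar\tau]$, $y=1-x\ge0$ by feasibility. By (10), $R\ge\bar R$ on $[0,\bar\tau]$, and so $\tau\ge\bar\tau$.

*Step 3: verification.* On $[0,t_1+h]$, let $\psi=(1/\bar\Lambda-1)/\bar R\ge0$. It vanishes at $t_1+h$. Since $R\ge\bar R$,

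$$
y+\dot y/\gamma=\bar j-j\le\bar R\,\big(y(t-h)+u\Lambda-\bar u\bar\Lambda\big).
$$

Multiply by $\psi$, integrate by parts, and shift the delayed term. Using $y=0$ for $t\le0$ and $\bar x=1$ after $t_1$, we obtain

$$
\int_0^{t_1+h}u\Lambda\Big(\frac1{\bar\Lambda}-1\Big)dt\ \ge\ \int_0^{t_1+h}\bar u(1-\bar\Lambda)\,dt+\int_0^{t_1+h}\sigma y\,dt, \tag{11}
$$

where $\sigma=\psi-\dot\psi/\gamma-(1/\bar x-1)$.

The weight $\sigma$ is positive. On $(0,t_1)$, direct differentiation, (8) and (9) give

$$
\gamma\bar R\bar\Lambda\sigma=g(t-h)-g(t)+\bar\Lambda\big[\gamma(\bar R-1)-\varepsilon(1-\bar\Lambda)\big]\ge r\bar\Lambda\Big(-\frac16+\frac56-\frac1{12}\Big)>0 .
$$

On $(t_1,t_1+h)$, we have $\bar x=1$ and $-\bar R\bar\Lambda\dot\psi=g(t-h)-\varepsilon(1-\bar\Lambda)/\bar R>0$.

By Step 2, $\Lambda\le\bar\Lambda$, so $1-\Lambda\ge\Lambda(1/\bar\Lambda-1)$ on $[0,t_1+h]$. Also $W_1(\tau)\le1/\gamma+h=\bar W_1(\bar\tau)$. Subtracting (6) for $\bar u$ from (6) for $u$, and using (11), gives

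$$
J(u)-J(\bar u)\ge\int_0^{t_1+h}\!\sigma y\,dt+\int_{t_1+h}^\tau\! u(1-\Lambda)\,dt+\Big(\frac1\gamma+h-W_1(\tau)\Big)+\int_\tau^\infty\! u\,dt. \tag{12}
$$

All four terms are nonnegative, so $\bar u$ is optimal.

*Step 4: uniqueness.* Suppose all four terms in (12) vanish. Then $x=\bar x$ up to $t_1+h$, $x=1$ on $[\tau-h,\tau]$, and $u=0$ after $\tau$. Moreover, $u(1-\Lambda)=0$ a.e. on $[t_1+h,\tau]$.

Consider any subinterval of $[t_1+h,\tau)$ on which $x=1$. There $j=1$, so $\Lambda\in\{1,1/R\}$. As $\Lambda$ is continuous and $R>1$, either $\Lambda\equiv1$ or $\Lambda\equiv1/R$ on that subinterval.

The second alternative is impossible on $[\tau-h,\tau)$. It would give $x(t)=1/R(t+h)$ just before $\tau-h$, with left derivative $\varepsilon$ at $\tau-h$. It would also give $\Lambda(\tau-h)<1$, so that $u=0$ and $x$ is $C^1$ near $\tau-h$. But the right derivative of $x$ there is zero.

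Hence $x=1$ on $[\tau-2h,\tau]$. Applying the alternative to successively longer intervals ending at $\tau$ gives $x=1$ on $[t_1,\tau]$. Since $x$ determines $j$, $R$ and $u$, we conclude that $\tau=\bar\tau$ and $u=\bar u$ a.e. ∎

### B. The optimal cost for a small capacity

For small $\varepsilon$, $R$ varies slowly, which suggests freezing it. For $\rho>1$, let $\mathcal P(\rho)$ be the set of bounded measurable periodic functions $p\ge0$, of any period, such that

$$
\langle p\rangle>0,\qquad p\le\rho\,K*p,\qquad E_\delta*p\le1 .
$$

Such a $p$ is a feasible incidence profile when $R\equiv\rho$. The required lockdown, its cost per infection, and the least such cost are

$$
u_p=1-\frac{p}{\rho\,K*p},\qquad \mathcal C_\rho(p)=\frac{\langle u_p\rangle}{\langle p\rangle},\qquad G(\rho)=\inf_{p\in\mathcal P(\rho)}\mathcal C_\rho(p).
$$

Note that $K*p$ is continuous and bounded away from zero.

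**Proposition 4.** For all $\rho>1$,

$$
\frac{r(\rho)}{r(\rho)+\gamma}\le G(\rho)\le1-\frac1\rho. \tag{13}
$$

Moreover, $G$ is Riemann integrable on bounded intervals.

*Proof.* The upper bound is given by $p\equiv1$. Averaging (5) over a period gives $\langle u_p\rangle\ge r/(r+\gamma)$, while $\langle p\rangle=\langle E_\delta*p\rangle\le1$. This proves the lower bound.

If $\mathcal C_\rho(p)\le1$, then $\langle p\rangle\ge r/(r+\gamma)$. For $\rho'>\rho$ we have $p\in\mathcal P(\rho')$ and $\mathcal C_{\rho'}(p)\le\mathcal C_\rho(p)+(\rho'-\rho)/\langle p\rangle$. So on each compact subinterval of $(1,\infty)$, the function $G(\rho)-C\rho$ is nonincreasing for some $C$. As $G$ is bounded, integrability follows. ∎

**Theorem 2.** Under Assumption 1, for any delays and any $\delta>0$,

$$
\lim_{\varepsilon\to0}\varepsilon V(\varepsilon)=\int_1^{R_0}G(\rho)\,d\rho .
$$

*Proof. Upper bound.* We prescribe the incidence and recover the control from (2).

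Fix a small $\eta>0$. By Proposition 4 and its proof, we can choose a partition $1+\eta=\rho_0<\dots<\rho_N=R_0$ and profiles $p_m\in\mathcal P(\rho_m)$ such that

$$
\sum_{m=0}^{N-1}\int_{\rho_m}^{\rho_{m+1}}\mathcal C_\rho(p_m)\,d\rho\le\int_1^{R_0}G\,d\rho+\eta .
$$

Take smooth $\chi_m:\mathbb R\to[0,1]$ with compact support in $(\rho_m,\rho_{m+1})$, and set

$$
p(t;\rho)=1+\sum_m\chi_m(\rho)\,(p_m(t)-1).
$$

The constraints defining $\mathcal P$ are linear. Hence, for $\rho\in[1+\eta,R_0]$,

$$
E_\delta*p(\cdot;\rho)\le1,\qquad p(\cdot;\rho)\le(\rho-c)\,K*p(\cdot;\rho),\qquad K*p(\cdot;\rho)\ge c, \tag{14}
$$

with $c$ depending on these choices. Also $\mathcal C_\rho(p(\cdot;\rho))\le1/\min_m\langle p_m\rangle$. Choosing $\chi_m=1$ on most of its interval therefore ensures

$$
\int_{1+\eta}^{R_0}\mathcal C_\rho(p(\cdot;\rho))\,d\rho\le\int_1^{R_0}G\,d\rho+2\eta .
$$

Let $\varrho(s)$ solve $\varrho'=-(1-\eta)\langle p(\cdot;\varrho)\rangle$ with $\varrho(0)=R_0$. It reaches $1+\eta$ at a finite time $s_*$. Apply no control before $t_1$. On $[t_1,t_1+s_*/\varepsilon]$, prescribe

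$$
j(t)=(1-\eta)\,p\big(t;\varrho(\varepsilon(t-t_1))\big).
$$

Since each $p_m-\langle p_m\rangle$ has a bounded primitive, integration by parts gives $R=\varrho+O(\varepsilon)$.

On an initial interval of length $c/\varepsilon$ we have $j=1-\eta$. There $q\le1$ and $\Lambda\ge(1-\eta)\Lambda^1$, so $j\le R\Lambda$ by Proposition 3. At later times, the exponential tails of the kernels give

$$
\Lambda=(1-\eta)\,K*p(\cdot;\varrho)+O(\varepsilon),\qquad q\le1-\eta+O(\varepsilon).
$$

By (14), for small $\varepsilon$, the control $u=1-j/(R\Lambda)$ lies in $[0,1]$ and keeps $q\le1$. Averaging over the fast variable yields

$$
\varepsilon\int_{t_1}^{t_1+s_*/\varepsilon}u\,dt\longrightarrow\frac1{1-\eta}\int_{1+\eta}^{R_0}\mathcal C_\rho(p(\cdot;\rho))\,d\rho .
$$

Afterwards, use $j=\min\{1,R\Lambda\}$. Since $j=1-\eta$ during the preceding $c/\varepsilon$ units of time, we have $\Lambda\le1+o(1)$ and $R\le1+\eta+o(1)$ from then on. So $u\le\eta+o(1)$, and $u>0$ on a set of measure at most $R_0/\varepsilon$. Letting $\varepsilon\to0$ and then $\eta\to0$ proves the upper bound.

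*Lower bound.* We cut a nearly optimal trajectory into segments and make each segment periodic.

Take a feasible $u$ with $J(u)\le V(\varepsilon)+1\le C/\varepsilon$. Let $M$ bound $x$ and $j$, as in Proposition 2. Fix a small $\eta>0$. By (5) with $\rho=1+\eta$ and the boundedness of $W_\rho$, the level $R=1+\eta$ is reached within time $C_\eta/\varepsilon$.

Let $\Delta=(R_0-1-\eta)/N<1$ and $\rho_m=1+\eta+m\Delta$. From now on, constants other than $C_\eta$ may depend on $\Delta$. For $1\le m\le N$, crossing the range $R\in[\rho_m-\Delta^2,\rho_m]$ requires $\int j=\Delta^2/\varepsilon$. Since $j\le Cx$, there is a time $a_m$ during this crossing with $x(a_m)\ge c$.

Fix $m\ge2$ and write $[a,b]=[a_m,a_{m-1}]$. On this segment,

$$
\rho_m-2\Delta\le R\le\rho_m,\qquad \int_a^bj\,dt\ge\frac{\Delta-\Delta^2}\varepsilon. \tag{15}
$$

In particular, $b-a\to\infty$ as $\varepsilon\to0$.

To restart the segment from a small seed, introduce the nondecreasing factor

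$$
\theta(t)=\min\Big\{1,\ \theta_0\exp\Big(\nu\int_a^{\max\{t,a\}}j\Big)\Big\},\qquad 0<\theta_0<1 .
$$

Let $x^\theta=E_\gamma*(\theta j)$. The difference $z=\theta x-x^\theta$ vanishes before $a$ and solves $\dot z=-\gamma z+\dot\theta x$. Since $\dot\theta x\le\nu M\theta j$, we get $z\le(\nu M/\gamma)x^\theta$. Also $\theta(t)\le e^{\nu Mh}\theta(t-h_i)$. Fix $\nu>0$ with $e^{\nu Mh}(1+\nu M/\gamma)\le1+\Delta$. Then

$$
\frac{\theta x}{1+\Delta}\le x^\theta\le\theta x,\qquad \frac{\theta\Lambda}{1+\Delta}\le K*(\theta j)\le\theta\Lambda. \tag{16}
$$

Fix $\ell\ge h$ with $2e^{-\delta\ell}\le\Delta$. Let $P$ have period $b-a+\ell$, with $P=\theta j$ on $[a,b]$ and $P=0$ on $(b,b+\ell)$. Each block of $P$ contributes at most $1$ to $E_\delta*P$, and this contribution decays at rate $\delta$ after the block ends. Thus $E_\delta*P\le1+\Delta$.

On $[a,b]$ we have $K*P-K*(\theta j)=B-\theta_0A$, where $A$ and $B$ are the contributions of times before $a$ to $K*j$ and to $K*P$. They satisfy

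$$
A(t)\le Ce^{-\gamma(t-a)},\qquad B(t)=(E_\gamma*P)(b)\sum_iw_ie^{-\gamma(t-h_i-a+\ell)} .
$$

For any fixed $\theta_0$ and small $\varepsilon$, we have $\theta(b)=1$ and $(E_\gamma*P)(b)=x^\theta(b)+o(1)$. By (16), this value lies between positive constants independent of $\theta_0$. We can therefore fix $\theta_0$ so small that $\theta_0A\le B$ for all small $\varepsilon$. Then

$$
\frac{\theta\Lambda}{1+\Delta}\le K*P\le\theta\Lambda+Ce^{-\gamma(t-a)}\qquad\text{on }[a,b]. \tag{17}
$$

The first inequality shows that $p=P/(1+\Delta)$ belongs to $\mathcal P(\rho')$, where $\rho'=(1+\Delta)\rho_m$. The second, with $\Lambda\ge cx$, gives

$$
\frac{p}{K*p}\ge(1-u)R-C\,\frac{je^{-\gamma(t-a)}}{x^2}\qquad\text{on }[a,b].
$$

With $\xi=e^{\gamma(t-a)}x$, the last fraction equals $\dot\xi/(\gamma\xi^2)$. Its integral is at most $1/(\gamma x(a))=O(1)$. Since $1-R/\rho'\le3\Delta$, we obtain

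$$
\int_a^{b+\ell}u_p\,dt\le\int_a^bu\,dt+3\Delta(b-a)+O(1).
$$

The left side is at least $G(\rho')\int_a^bp$. Moreover, $\int_a^b\theta j=\int_a^bj-O(1)$, because $\theta=1$ once $\int_a^tj$ exceeds a constant. Using (15) and summing over $m$,

$$
\liminf_{\varepsilon\to0}\varepsilon V(\varepsilon)\ge\frac{1-\Delta}{1+\Delta}\sum_{m=2}^N\Delta\,G\big((1+\Delta)\rho_m\big)-3\Delta C_\eta .
$$

Let $N\to\infty$ and then $\eta\to0$. ∎

### C. The threshold

Filling the box corresponds to the profile $p\equiv1$. When $\delta<\gamma$, short lockdowns make $x$ oscillate more than $q$. A delay allows each lockdown to coincide with a peak of $\Lambda$.

**Proposition 5.** Let $h_1>0$ and $\delta<\gamma$. Then $G(\rho)<1-1/\rho$ whenever

$$
1<\rho<1+\frac{h_1}{2h}\Big(1-\frac\delta\gamma\Big).
$$

If $k=1$, the same holds whenever $1<\rho<\gamma/\delta$.

*Proof.* For $p\in\mathcal P(\rho)$ we have $\langle u_p\,K*p\rangle=(1-1/\rho)\langle p\rangle$. It therefore suffices to find $p$ with

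$$
\langle u_p(1-K*p)\rangle<0 .
$$

Take $0<a<1-1/\rho$. Let $\varphi$ be $1$-periodic, equal to $-1$ on $[0,a)$ and to $a/(1-a)$ on $[a,1)$. Its zero-mean primitive $Z$ is a triangular wave with maximum $Z(0)=a/2$. Put $P(t)=1+\varphi(t/T)$. Integrating by parts twice gives, for $\alpha\in\{\gamma,\delta\}$,

$$
E_\alpha*P=1+\alpha TZ(t/T)+O(T^2)\qquad(T\to0).
$$

Since $P\le1/(1-a)<\rho$, the function $p=P/\max(E_\delta*P)$ lies in $\mathcal P(\rho)$ for small $T$. It satisfies

$$
u_p=1-\frac P\rho+O(T),\qquad 1-K*p=T\Big[\frac{\delta a}2-\gamma\sum_iw_iZ\Big(\frac{t-h_i}T\Big)\Big]+O(T^2).
$$

By Dirichlet's simultaneous approximation theorem, there are integers $n\to\infty$ with $\operatorname{dist}(nh_i,\mathbb Z)\to0$ for every $i$. Fix $\nu>0$ and take $T=1/(n+\nu)$. Then $T^{-1}\langle u_p(1-K*p)\rangle$ tends to

$$
D(a,\nu)=\int_0^1\Big(1-\frac{1+\varphi(s)}\rho\Big)\Big[\frac{\delta a}2-\gamma\sum_iw_iZ(s-\nu h_i)\Big]ds .
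$$

This is continuous in $a$. So it suffices to make it negative at $a=1-1/\rho$, where the first factor is $\mathbf 1_{[0,a)}$.

For general $k$, take $\nu=a/h_1$. For $s\in[0,a]$, the argument $s-\nu h_i$ lies in $[-ah/h_1,0]$. As $Z'\le a/(1-a)=\rho-1$, we have $Z\ge a/2-(\rho-1)ah/h_1$ there. Hence

$$
D\le\frac{a^2}2\Big(\delta-\gamma+2\gamma(\rho-1)\frac h{h_1}\Big)<0 .
$$

For $k=1$, take $\nu h=a(1-a)$. The argument then ranges over $[-a(1-a),a^2]$. On this interval $Z$ rises linearly from $a/2-a^2$ to $a/2$ and returns linearly, so its mean is $a(1-a)/2$. Hence $D=\frac{a^2}2(\delta-\gamma/\rho)<0$. ∎

For long hospital stays, slow lockdown cycles attain the lower bound in (13).

**Proposition 6.** For every $\rho>1$, $G(\rho)\to r(\rho)/(r(\rho)+\gamma)$ as $\delta\to0$.

*Proof.* Write $r=r(\rho)$. For large $L$, define $\ell\ge h$ by $e^{\gamma\ell}=e^{rL}-1$. Let $P$ have period $L+\ell$, with $P=e^{rt}$ on $[0,L]$ and $P=0$ on $(L,L+\ell)$. By periodicity, $X=E_\gamma*P$ satisfies

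$$
X(0)\big(1-e^{-\gamma(L+\ell)}\big)=\frac{\gamma}{r+\gamma}\cdot\frac{e^{rL}-e^{-\gamma L}}{e^{rL}-1}.
$$

So $\gamma/(r+\gamma)\le X(0)\le C$, uniformly in large $L$. Solving $\dot X=\gamma(P-X)$ on both sides of $0$ gives

$$
0\le X(t)-\frac{\gamma e^{rt}}{r+\gamma}\le Ce^{-\gamma t}\qquad\text{on }[-h,L].
$$

By (3), $0\le\rho K*P-P\le Ce^{-\gamma t}$ on $[0,L]$. Thus $p=P/\max(E_\delta*P)$ lies in $\mathcal P(\rho)$, and $\langle u_p\rangle=(\ell+O(1))/(L+\ell)$, independently of $\delta$.

For fixed $L$, $E_\delta*P\to\langle P\rangle$ uniformly as $\delta\to0$, so $\langle p\rangle\to1$. Now let $L\to\infty$. Since $\ell/L\to r/\gamma$, the claim follows from (13). ∎

We can now decide when filling the box is asymptotically optimal.

**Theorem 3.** Under Assumption 1, the limit

$$
\mathcal E=\lim_{\varepsilon\to0}\frac{V(\varepsilon)}{J(\bar u)}=\frac1\Phi\int_1^{R_0}G(\rho)\,d\rho
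$$

exists, and the following hold.

1. If $\delta\ge\gamma$, then $J(\bar u)-V(\varepsilon)=O(1)$ for any delays. In particular, $\mathcal E=1$.
2. If $\delta<\gamma$ and $h_1>0$, then $\mathcal E<1$. For feasible controls with $J(u)=V(\varepsilon)+o(1/\varepsilon)$ and small $\varepsilon$, the occupancy $q$ has total variation at least $c/\varepsilon$.
3. If $h=0$, then $\mathcal E=1$ for every $\delta>0$.
4. As $\delta\to0$,
$$
\mathcal E\longrightarrow\frac1\Phi\int_1^{R_0}\frac{r(\rho)}{r(\rho)+\gamma}\,d\rho .
$$
For fixed $R_0$, this limit tends to $0$ as $\gamma h_1\to\infty$.

*Proof.* The formula for $\mathcal E$ follows from Theorem 2 and Proposition 3.

1) Here $x\le1$ and $\Lambda\le1$, so (6) gives $V(\varepsilon)\ge\Phi/\varepsilon-1/\gamma-h$. Compare with Proposition 3.

2) By (13) and Proposition 5, $\int_1^{R_0}G<\Phi$. For the controls in question, (6) then gives $\int_0^\tau(\Lambda-1)_+\ge c/\varepsilon$. By Jensen's inequality, $(\Lambda-1)_+\le K*(j-1)_+$. Since $q\le1$, we also have $(j-1)_+\le(\dot q)_+/\delta$. Integrating, and noting that negative times contribute $O(1)$, proves the bound on the total variation.

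3) Here $r(\rho)=\gamma(\rho-1)$, so the two bounds in (13) coincide.

4) The limit follows from Proposition 6 by dominated convergence. By (3), $r(\rho)\le(\log\rho)/h_1$, so the integrand is at most $(\log R_0)/(\gamma h_1)$. ∎

## V. Consequences for Delayed Epidemics

Consider the contagion parameters of the SIRV example in [1]: $\beta=1$ and $\gamma=1/6$ per day, and one incubation delay of $5$ days. We omit vaccination, waning immunity and demography, and take $S(0)\approx1$. Then $R_0\approx6$ and $r_0\approx0.20$ per day.

Under a prevalence cap, $\varepsilon=\beta I_{\max}$, and (7) holds for $I_{\max}\le1.4\cdot10^{-3}$. By Theorem 1, the unique optimal intervention is

$$
\bar u(t)=1-\frac{\gamma I_{\max}}{\beta S(t)I(t-h)}
$$

from the time $I$ reaches $I_{\max}$ until $S=\gamma/\beta$, and zero otherwise. This is an exact benchmark for numerical methods that handle delays and state constraints. The infectious prevalence is $I(t-h)$, so the intervention starts one latent period before that prevalence reaches the cap.

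Under a small hospital cap, Theorem 3 places the threshold at a mean stay of six days. For a mean stay of $18$ days, Proposition 5 shows that periodic lockdowns cost less per infection than a constantly full hospital whenever $1<R<3$. In the limit of long stays, the average lockdown intensity needed at $R=6$ falls from $5/6$ to about $0.55$. Numerical quadrature of the formula in Theorem 3 gives $\mathcal E\approx0.62$ in that limit.

## VI. Conclusions

For an outbreak in its exponential phase, a linear lockdown cost and a small capacity, we have determined when filling the box survives discrete incubation delays. It is the exact optimum for one delay and a prevalence cap satisfying (7). It is optimal up to a bounded error whenever $\delta\ge\gamma$. It loses a fixed fraction of the cost when $\delta<\gamma$ and the delays are positive, however short they are.

We have not proved exact optimality for several delays, for $\delta>\gamma$, or for caps violating (7). Nor have we identified the best periodic profile for fixed $\delta<\gamma$. Proposition 5 uses fast switching and discrete delays, so switching costs or distributed delays may move the threshold.
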